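# When Does a Weighted Norm Portfolio Beat the Benchmarks?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yen (2012) states that a minimum variance portfolio with an $l_1$ and squared $l_2$ penalty has lower realized risk than the sample global minimum variance portfolio (gmvp), provided that a variance ratio condition holds. For i.i.d. normal returns with $N/n$ bounded below one, I give a condition that is necessary and sufficient, up to an error of order $n^{-1/2}$, for every covariance matrix and every nonrandom penalty. Under full investment, bounded eigenvalues and Yen's tuning, it shows that the selected assets $\hat S$ may have relative excess variance up to $(N-|\hat S|)/\{2(n-N)\}$. The constant $1/2$ is sharp, and Yen's condition on the selected assets is not sufficient. I then prove that small penalties need no variance ratio condition. This result covers rotationally invariant covariance estimators under a conditioning assumption and a weak spectral assumption, which admit heavy tails, stochastic volatility and strong factors. For normal returns with full investment and bounded eigenvalues, the penalty wins with probability tending to one whenever $N^2/n\to\infty$, by a relative margin of order $(N/n)^2$. No rule based on the demeaned returns improves this range or this order uniformly.

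**KEYWORDS:** Weighted norm portfolio; Realized risk; No-shortsales constraint.

**JEL Codes:** C13, C58, G11.

## 1 Introduction

A norm penalty lowers the estimation error of a portfolio and introduces a bias. An investor with $N$ assets and $n$ observations needs to know which effect is larger. Theorem 1 of Yen (2012) addresses this for i.i.d. normal returns, bounded eigenvalues, $N/n\to\rho_0\in(0,1)$, and two equal penalty parameters of order $\sqrt{\log N/n}$. Let $\sigma^2$ be the true minimum variance, and let $\sigma_S^2$ be the minimum when only assets in $S$ are used. The theorem states that the penalized portfolio beats the sample gmvp with probability tending to one if the asymptotically feasible active sets satisfy the maximum ratio of portfolio variances (MRPV) condition
$$
(\sigma_S^2-\sigma^2)/\sigma_S^2\le |S|/n. \tag{1}
$$
It has a similar clause for the $1/N$ portfolio.

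This paper improves the theorem in two ways. First, in the normal model I find the exact condition for beating either benchmark (Theorem 1). Under full investment and Yen's assumptions, it yields the sufficient condition
$$
\frac{\sigma_{\hat S}^2-\sigma^2}{\sigma^2}<\frac12\cdot\frac{N-|\hat S|}{n-N}, \tag{2}
$$
with any fixed slack, for the realized active set $\hat S$ alone. A set fixed in advance has the same threshold without the factor $1/2$. This factor cannot be increased for any $\rho_0$ (Theorem 2). The example that shows this also satisfies (1), so the original theorem needs a correction.

Second, I remove the variance ratio condition by taking the penalties small (Theorem 3). The proof uses only convexity and rotational symmetry, so it extends beyond normal and independent returns. In the normal model with full investment and bounded eigenvalues, the range of $(N,n)$ and the order of the gain are optimal (Theorem 4).

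Jagannathan and Ma (2003), Brodie et al. (2009) and DeMiguel et al. (2009) document the benefits of weight constraints. Fan et al. (2012) bound the risk error under a gross exposure constraint. Kondor et al. (2019) compute the risk of the $l_1$ portfolio for independent assets by the nonrigorous replica method. Frahm and Memmel (2010) dominate the gmvp in expected risk by linear shrinkage, and Bodnar et al. (2022) optimize a combination of linear and ridge shrinkage. Neither of these two rules selects assets.

In regression, Hoerl and Kennard (1970) show that a small ridge penalty lowers mean squared error. Theorem 3 is a high probability counterpart that includes the $l_1$ norm. Fixed point descriptions of the risk are known for Gaussian designs (Thrampoulidis et al., 2018; Celentano et al., 2023) and for separable penalties with rotationally invariant designs (Gerbelot et al., 2020; see also Tan et al., 2026). The portfolio penalty is not separable once the constraints are eliminated and the returns whitened. The closest technical work is Bellec (2023), and Theorem 1 rests on risk identities essentially due to him. To my knowledge, the criterion (2), its sharpness, and Theorems 3 and 4 are new.

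Section 2 sets up the problem, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Weighted Norm MVP Optimization

Let the covariance matrix $\Sigma$ and its estimate $\hat\Sigma$ be positive definite, with $N<n$. A portfolio is feasible if $Aw=u$, where $A$ is a nonrandom $k\times N$ matrix of rank $k<N$ and $u\ne0$ is nonrandom. Write $|\cdot|$ for the Euclidean norm. The weighted norm portfolio is
$$
\hat w=\arg\min_{Aw=u}\ w^T\hat\Sigma w+h(w),\qquad h(w)=\lambda_1\|w\|_1+\lambda_2|w|^2,\quad\lambda_1,\lambda_2\ge0 .
$$
Its active set is $\hat S=\{i:\hat w_i\neq0\}$. The sample gmvp $\hat w_{un}$ is the case $h=0$. The realized risk of $w$ is $V(w)=w^T\Sigma w$. Its feasible minimum $\sigma^2$ is attained at $w_{un}$, and $\sigma_{1/N}^2=V(\mathbf 1/N)$.

Put $p=N-k$ and $m=n-1$. Let the columns of $F$ be an orthonormal basis of $\{v:Av=0,\ \operatorname{supp}v\subseteq\hat S\}$, and define
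$$
\rho=\frac pm,\qquad s=\frac1m\operatorname{tr}\big[F^T\hat\Sigma F(F^T\hat\Sigma F+\lambda_2I)^{-1}\big],\qquad a=1-s .
$$
Thus $ms$ is the effective number of free positions, and $0\le ms\le\min(p,|\hat S|-1)$.

### 2.2 Basic Properties

Choose an $N\times p$ matrix $U$ with $AU=0$ and $U^T\Sigma U=I$. Each feasible portfolio has unique coordinates $\beta\in\mathbb R^p$, with
$$
w=w_{un}+\sigma U\beta,\qquad V(w)=\sigma^2(1+|\beta|^2).
$$
Let $\hat\beta$ and $\xi$ be the coordinates of $\hat w$ and $\hat w_{un}$, and put
$$
\hat C=U^T\hat\Sigma U,\qquad y=U^T\hat\Sigma\hat w/\sigma,\qquad B=V(\hat w)/\sigma^2,\qquad Q=\hat w^T\hat\Sigma\hat w/\sigma^2 .
$$
With $H(\beta)=h(w_{un}+\sigma U\beta)/\sigma^2$, the vector $\hat\beta$ minimizes
$$
(\beta-\xi)^T\hat C(\beta-\xi)+H(\beta). \tag{3}
$$

**Definition 1.** The *adjusted excess variance* of a feasible portfolio $v$ is
$$
\Delta(v)=\frac{V(v)-\sigma^2}{\sigma^2}+\frac{\hat w^T\hat\Sigma(\hat w-v)}{(1-s)\sigma^2}.
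$$
Its minimum over feasible $v$ is denoted by $\Delta^*$.

**Lemma 1.**

(a) $\Delta^*=y^T\hat\beta/a-|y|^2/(4a^2)$.

(b) Every feasible $v$ satisfies $\hat w^T\hat\Sigma(\hat w-v)\le\{h(v)-h(\hat w)\}/2$.

(c) Suppose the only constraint is $\mathbf 1^Tw=1$ and $\lambda_1\ge(\|\hat\Sigma\|+\lambda_2)/\sqrt N$. Then $\hat w$ minimizes $w^T(\hat\Sigma+\lambda_2I)w$ over feasible $w\geq0$. Moreover, every feasible $v$ supported on $\hat S$ satisfies $\hat w^T\hat\Sigma(\hat w-v)\le\lambda_2|v|^2/4$.

The next inequality bounds the gain from a penalty without solving the penalized problem.

**Lemma 2.** Let $\hat\beta$ minimize (3) for any convex $H:\mathbb R^p\to\mathbb R$ that is $L$-Lipschitz on $\{|\beta|\le|\xi|+1\}$. Suppose $\hat C\succeq I/K$ and $KL\le2$, and put $\xi'=\xi-\hat C^{-1}\xi/K$. Then
$$
|\xi|^2-|\hat\beta|^2\ \ge\ K\{H(\xi)-H(\xi')\}-2K^2L^2 .
$$

## 3 An Econometric Analysis of the Realized Risk

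### 3.1 Basic Settings

Let $\phi$ be the smallest eigenvalue of $\Sigma$. Each result uses only the conditions that it names.

**Condition 1.** The returns are i.i.d. $\mathcal N(\mu,\Sigma)$, $\hat\Sigma$ is the sample covariance matrix, and $N\le\gamma n$ for a constant $\gamma<1$.

**Condition 2.** The only constraint is $\mathbf 1^Tw=1$, and the eigenvalues of $\Sigma$ lie in a fixed interval $[\phi_-,\phi_+]$ with $0<\phi_-<\phi_+<\infty$.

**Condition 3.** The matrix $W=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ has the same law as $OWO^T$ for every orthogonal $O$.

**Condition 4.** $\phi\operatorname{tr}\Sigma^{-1}-k\ge N/\kappa$ for a constant $\kappa$.

Condition 1 implies Condition 3, and Condition 2 implies Condition 4. Condition 4 allows a fixed fraction of the eigenvalues to be arbitrarily large. Below, $c$ and $C$ denote positive constants whose values may change.

### 3.2 Main Results: The Sharp Variance Ratio Condition

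**Theorem 1.** Suppose Condition 1 holds, and let $\lambda_1,\lambda_2\ge0$ be nonrandom. There is $C$, depending only on $\gamma$, such that for every $\varepsilon\in(0,1]$ the following hold with probability at least $1-C/(\varepsilon\sqrt n)$.

(a) The realized risk satisfies
$$
\Big|(3+4\Delta^*)\frac{\sigma^2}{V(\hat w)}-(3-\rho-2s)\Big|\le\varepsilon .
$$

(b) For the sample gmvp,
$$
\Delta^*\le\frac{\rho-s}{2(1-\rho)}-\varepsilon\ \Rightarrow\ V(\hat w)<V(\hat w_{un}),\qquad
\Delta^*\ge\frac{\rho-s}{2(1-\rho)}+\varepsilon\ \Rightarrow\ V(\hat w)>V(\hat w_{un}).
$$

(c) For every feasible benchmark $w_0$, we have $V(\hat w)<V(w_0)$ if $(3+4\Delta^*)\sigma^2<(3-\rho-2s-\varepsilon)V(w_0)$. We have $V(\hat w)>V(w_0)$ if $(3+4\Delta^*)\sigma^2>(3-\rho-2s+\varepsilon)V(w_0)$.

To show that $\hat w$ wins, it suffices to find one portfolio $v$, possibly data dependent, with small $\Delta(v)$. The best portfolio on $\hat S$ gives the replacement for MRPV. The tuning in the next result includes Yen's.

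**Corollary 1.** Suppose Conditions 1 and 2 hold, $n\to\infty$, and the nonrandom penalties satisfy $\lambda_1\sqrt N\to\infty$ and $\lambda_2\to0$. For each $\varepsilon>0$, with probability tending to one,
$$
\frac{\sigma_{\hat S}^2}{\sigma^2}-1\le\frac{N-|\hat S|}{2(n-N)}-\varepsilon\quad\Rightarrow\quad V(\hat w)<V(\hat w_{un}),
$$
$$
4\sigma_{\hat S}^2-\sigma^2\le\Big(3-\frac{N+2|\hat S|}{n}-\varepsilon\Big)\sigma_{1/N}^2\quad\Rightarrow\quad V(\hat w)<\sigma_{1/N}^2 .
$$

**Theorem 2.** Fix $\rho_0\in(0,1)$ and $c_*>1/2$. There are $\eta>0$ and a sequence of markets satisfying Conditions 1 and 2 for suitable $\gamma,\phi_-,\phi_+$, with $N/n\to\rho_0$, such that for every tuning in Corollary 1, with probability tending to one,
$$
\frac{\sigma_{\hat S}^2}{\sigma^2}-1\le\min\Big\{c_*\frac{N-|\hat S|}{n-N},\ \frac{|\hat S|}{2n}\Big\}-\eta
\qquad\text{and}\qquad V(\hat w)\ge(1+\eta)V(\hat w_{un}).
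$$

When $|\hat S|\le N/3$, condition (1) implies (2). Thus Corollary 1 has a weaker hypothesis than MRPV for sparse portfolios. For dense portfolios MRPV is too permissive.

More precisely, suppose (1) is imposed on a family of sets that contains $\hat S$ with probability tending to one. Then Theorem 2 is a counterexample to Yen's gmvp claim. His bound on gross exposure holds there, since $\|\hat w\|_1=1$ with probability tending to one. If instead (1) is imposed on all nonempty sets, it fails for singletons under Condition 2, because $\sigma^2\le\phi_+/N$.

Theorem 1 also quantifies the finding of Jagannathan and Ma (2003) that a wrong constraint can help. Take full investment, $\lambda_2=0$, any $\lambda_1$ and any $\Sigma$. Lemma 1(b) shows that the first implication of Corollary 1 holds with $\sigma^2_{\hat S}$ replaced by the true no-shortsales minimum variance.

### 3.3 Main Results: Dominance without a Variance Ratio Condition

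Define the unit-free penalties
$$
\alpha_1=\frac{\lambda_1}{\sigma}\sqrt{N/\phi},\qquad \alpha_2=\frac{\lambda_2}{\phi},\qquad\alpha=\alpha_1+\alpha_2 .
$$
For $K\ge1$ and $e\in(0,1]$, let
$$
\Omega(K,e)=\big\{\hat C\succeq I/K,\ \ \xi^T\hat C\xi\le K|\xi|^2,\ \ e\le|\xi|^2\le K\big\}.
$$
This event concerns only the unpenalized problem. Recall that $|\xi|^2$ is the relative excess risk of the sample gmvp.

**Theorem 3.** Suppose Conditions 3 and 4 hold.

(a) There is $c=c(K,\kappa)>0$ such that, with probability at least $P(\Omega(K,e))-8\exp(-cNe)$,
$$
V(\hat w)\le V(\hat w_{un})-c\,e\,\alpha\,\sigma^2
$$
holds simultaneously for all penalties with $\alpha\le ce$ and $\alpha_1\le\alpha_2$.

(b) If $c$ may also depend on $e$, the restriction $\alpha_1\le\alpha_2$ can be dropped. In particular, the pure $l_1$ penalty is covered.

Since the statement is simultaneous, the penalties may depend on the data. The next lemma verifies the assumptions on $\hat\Sigma$ in two models.

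**Lemma 3.**

(a) Under Condition 1, $P(\Omega(K,cp/n))\ge1-C\exp(-cp)$ for constants depending only on $\gamma$.

(b) Let the returns be $\mu+v_t\Sigma^{1/2}z_t$, with $z_t$ i.i.d. $\mathcal N(0,I)$. Let $(v_t)$ be a fixed positive stationary ergodic process, independent of $(z_t)$, with $Ev_t^2=1$. Let $\hat\Sigma$ be the sample covariance matrix, $k$ be fixed, and $N/n\to\rho_0\in(0,1)$. Then Condition 3 holds, and $P(\Omega(K,e))\to1$ for some constants $K$ and $e$.

Part (b) includes persistent stochastic volatility and multivariate $t$ returns with more than two degrees of freedom. In the normal model, Theorem 3 has the following consequences.

**Corollary 2.** Suppose Conditions 1 and 2 hold.

(a) With probability at least $1-C\exp(-cN^2/n)$, all penalties with $N\lambda_1\le\lambda_2\le cN/n$ satisfy
$$
V(\hat w)\le V(\hat w_{un})-c\lambda_2(N/n)\sigma^2 .
$$
The constants depend only on $\gamma,\phi_-,\phi_+$.

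(b) Suppose also that $N/n\to\rho_0>0$ and $\sigma^2_{1/N}\ge(1+\eta)\sigma^2$ for a fixed $\eta>0$. Choose the penalties to minimize $\hat w^T\hat\Sigma\hat w/(1-s)^2$ over $N\lambda_1,\lambda_2\in\{0\}\cup\{2^j:j\in\mathbb Z,\ |j|\le\log n\}$. Then, for some $c>0$,
$$
P\Big(V(\hat w)\le(1-c)\min\{V(\hat w_{un}),\sigma_{1/N}^2\}\Big)\to1 .
$$

By (a), under full investment Yen's gmvp conclusion holds without MRPV if his $\lambda_2$ is kept and his $\lambda_1$ is divided by $N$. The rule in (b) is generalized cross validation (Craven and Wahba, 1979). The assumption on $\sigma^2_{1/N}$ is necessary for its conclusion, since $V(\hat w)\ge\sigma^2$.

Taking $\lambda_2=cN/n$ in (a) gives a gain of order $(N/n)^2\sigma^2$ whenever $N^2/n\to\infty$. Neither the range nor the order can be improved.

**Theorem 4.** Suppose Condition 1 holds and $N\to\infty$. Let $\tilde w$ be any fully invested portfolio computed from the demeaned returns. The infima below are over all $\Sigma$ allowed by Condition 2.

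(a) If $N^2/n$ is bounded, then $\limsup\inf_\Sigma P\big(V(\tilde w)<V(\hat w_{un})\big)<1$.

(b) If $N^2/n\to\infty$, then $\inf_\Sigma P\big(V(\tilde w)\le V(\hat w_{un})-C(N/n)^2\sigma^2\big)\to0$ for some $C=C(\gamma,\phi_-,\phi_+)$.

## 4 Conclusion

Consider normal returns with full investment and bounded eigenvalues. A heavily $l_1$ penalized portfolio can afford a relative excess variance of $1/\{2(n-N)\}$ for each asset it excludes. A suitably light penalty beats the sample gmvp with no such condition.

Some limitations remain. All results assume $N<n$. The criterion in Theorem 1, like MRPV, involves the unknown $\Sigma$. Theorem 2 shows that $1/2$ is the best uniform constant, but does not identify the best constant for each value of $|\hat S|/N$.

## 5 Appendix

### 5.1 Proof of Lemma 1

(a) If $v$ has coordinates $b$, then $\Delta(v)=|b|^2+y^T(\hat\beta-b)/a$. The minimum is at $b=y/(2a)$.

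(b) Optimality of $\hat w$ and convexity of $h$ give $2\hat w^T\hat\Sigma(v-\hat w)+h(v)-h(\hat w)\ge0$.

(c) Put $\Sigma'=\hat\Sigma+\lambda_2I$. Let $w_+$ be the no-shortsales minimizer, with value $Q_+\le\|\Sigma'\|/N$. Then $(\Sigma'w_+)_i\ge Q_+$, with equality on the support of $w_+$. By Cauchy–Schwarz, $(\Sigma'w_+)_i\le(\Sigma'_{ii}Q_+)^{1/2}\le\lambda_1$. Hence the numbers
$$\pi_i=1-2\{(\Sigma'w_+)_i-Q_+\}/\lambda_1$$
form a subgradient of $\|\cdot\|_1$ at $w_+$, and $2\Sigma'w_++\lambda_1\pi$ is a multiple of $\mathbf 1$. So $\hat w=w_+$. For feasible $v$ supported on $\hat S$, we have $\hat w^T\Sigma'(v-\hat w)=0$. Therefore $\hat w^T\hat\Sigma(\hat w-v)=\lambda_2\hat w^T(v-\hat w)\le\lambda_2|v|^2/4$. ∎

### 5.2 Proof of Lemma 2

Put $\delta=\hat\beta-\xi$, so that $\pi=-2\hat C\delta\in\partial H(\hat\beta)$. Take $\pi_0\in\partial H(\xi)$. Monotonicity gives $(\pi-\pi_0)^T\delta\ge0$. Hence $2|\delta|^2/K\le L|\delta|$, and $|\delta|\le KL/2\le1$.

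Since $|\xi'|\le|\xi|$, both $\xi+\delta$ and $\xi'+\delta$ lie in the ball where $H$ is Lipschitz. The subgradient inequality gives
$$
\pi^T(\xi-\xi')\ge H(\xi+\delta)-H(\xi'+\delta)\ge H(\xi)-H(\xi')-KL^2 .
$$
Finally, $|\xi|^2-|\hat\beta|^2=-2\xi^T\delta-|\delta|^2=K\pi^T(\xi-\xi')-|\delta|^2$. ∎

### 5.3 Identities for Normal Returns

The next lemma adapts results and arguments of Bellec (2023) and Bellec and Zhang (2021, 2023). I include a proof because I need it in this uniform form.

**Lemma 4.** Suppose Condition 1 holds and the penalties are nonrandom.

(a) For $\varepsilon\in(0,1]$, with probability at least $1-C(\gamma)/(\varepsilon\sqrt n)$,
$$
|Q-a^2B|+\Big|\frac{y^T\hat\beta}{a}-(aB-1)\Big|+\Big|\frac{|y|^2}{a^2}-\{(1+\rho-2s)B-1\}\Big|\le\varepsilon B .
$$

(b) Put $G=\hat\beta-y/a$. Let $J\subseteq\{1,\dots,p\}$ be nonrandom with $|J|\ge cn$. As $n\to\infty$, the empirical distribution of $\{\sqrt{m/B}\,G_j\}_{j\in J}$ converges in probability to $\mathcal N(0,1)$, together with its second moment.

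**Proof.** Write $m\hat\Sigma=\Sigma^{1/2}Z_0^TZ_0\Sigma^{1/2}$, where $Z_0$ is an $m\times N$ standard normal matrix. Put $z=Z_0\Sigma^{1/2}w_{un}/\sigma$ and $X=Z_0\Sigma^{1/2}U$. Then $Z=[z,X]$ is standard normal. With $\psi=z+X\hat\beta$, we have $Q=|\psi|^2/m$ and $y=X^T\psi/m$.

Let $\Lambda=\max\{\|Z\|/\sqrt m,\ \sqrt m/s_{\min}(Z)\}$. Every fixed moment of $\Lambda$ is bounded for large $n$ (see Chen and Dongarra, 2005), and $P(\Lambda>C)\le C\exp(-cn)$. Bounded $n$ is handled by enlarging the constant in (a). Write $O^*(x)$ for a quantity of norm at most $C\Lambda^Cx$.

*Step 1: derivatives.* By strong convexity, $\hat\beta$ is locally Lipschitz in $Z$ where $Z$ has full rank. Almost every line parallel to a coordinate axis stays in this set, so pointwise derivatives are weak derivatives. The sign pattern of $\hat w$ is semialgebraic in $Z$, and is therefore locally constant outside a null set. Differentiating the first order conditions on the active set gives
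$$
d\hat\beta=-M\{X^T(dz+dX\hat\beta)+dX^T\psi\},\qquad d\psi=P(dz+dX\hat\beta)-XM\,dX^T\psi .
$$
Here $M=m^{-1}F_0(F^T\hat\Sigma F+\lambda_2I)^{-1}F_0^T$ with $UF_0=F$, and $P=I-XMX^T$. We have $0\preceq XMX^T\preceq I$ and $\operatorname{tr}P=ma$.

It follows that $\|M\|=O^*(1/m)$ and $\|XM\|=O^*(m^{-1/2})$. Also $\Lambda^{-2}\le Q/B\le\Lambda^2$ and $|y|=O^*(\sqrt B)$. In operator norm, the derivatives of $\hat\beta$ and $y$ are $O^*(\sqrt{B/m})$, that of $\psi$ is $O^*(\sqrt B)$, and that of $B$ is $O^*(B/\sqrt m)$. Summing the derivative formulas gives
$$
\sum_i\frac{\partial\psi_i}{\partial X_{ij}}=ma\hat\beta_j-(MX^T\psi)_j,\qquad
\sum_{i,j}\psi_i\frac{\partial y_j}{\partial X_{ij}}=m(\rho-s)Q+\frac{\hat\beta^TX^TP\psi}{m}. \tag{4}
$$

*Step 2: two Stein identities.* For a standard normal vector $x$ and a weakly differentiable field $\Psi$, the second order Stein inequality (Bellec and Zhang, 2021) states that
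$$
E(x^T\Psi-\operatorname{div}\Psi)^2\le E|\Psi|^2+E\|\nabla\Psi\|_F^2 . \tag{5}
$$
Apply it to $\psi/B$ as a function of $z$, and to $\psi y^T/B$ as a function of $X$. Both fields, and their derivatives in Frobenius norm, are $O^*(\sqrt m)$. Their inner products with $z$ and $X$ are $m(Q-y^T\hat\beta)/B$ and $m|y|^2/B$. By Step 1, their divergences are $ma/B+O^*(1)$ and $m\{ay^T\hat\beta+(\rho-s)Q\}/B+O^*(1)$. Hence
$$
E\frac{|Q-y^T\hat\beta-a|}{B}+E\frac{\big||y|^2-ay^T\hat\beta-(\rho-s)Q\big|}{B}\le\frac C{\sqrt m}. \tag{6}
$$

*Step 3: approximate normality.* Let $\tau=\psi/|\psi|$ and $D_j=X_j^T\tau-\operatorname{div}_j\tau$, where the subscript refers to column $j$ of $X$. Step 1 gives $\|\nabla\tau\|_F=O^*(1)$, and (4) gives
$$
D=\sqrt{m/Q}\,(y-a\hat\beta)+O^*(m^{-1/2}). \tag{7}
$$
Let $g\sim\mathcal N(0,1)$. I claim that for every index set $J$ and every $f\in C^2$ with bounded $f''$,
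$$
E\Big|\sum_{j\in J}\{f(D_j)-Ef(g)\}\Big|\le C_f\sqrt m . \tag{8}
$$

Let $E_j$ integrate out $X_j$, and put $\tau^j=E_j\tau$ and $\zeta_j=X_j^T\tau^j$. By (5) applied to $\tau-\tau^j$, and by the Gaussian Poincaré inequality,
$$
\sum_jE(D_j-\zeta_j)^2\le2E\|\nabla\tau\|_F^2\le C,\qquad\sum_jE(1-|\tau^j|^2)\le C .
$$
Given the other columns of $Z$, $\zeta_j\sim\mathcal N(0,|\tau^j|^2)$. At a cost of $C_f\sqrt m$, we may therefore replace the summands in (8) by $\chi_j=f(\zeta_j)-E_jf(\zeta_j)$.

Since $E_j\chi_j=0$, for $j\ne l$ we have
$$
E\chi_j\chi_l=E(\chi_j-E_l\chi_j)(\chi_l-E_j\chi_l).
$$
The Poincaré inequality and the linear growth of $f'$ give
$$E(\chi_j-E_l\chi_j)^2\le C_fE\|\nabla_l\tau^j\|_F^2\le C_fE\|\nabla_l\tau\|_F^2.$$
Summing over $j$ and $l$ yields $E(\sum_{j\in J}\chi_j)^2\le C_fm$. This proves (8).

*Step 4: conclusion.* Use (6), (7), and (8) with $f(x)=x^2$. By Markov's inequality, with the stated probability, the equations
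$$
y^T\hat\beta=Q-a,\qquad|y|^2=ay^T\hat\beta+(\rho-s)Q,\qquad|y-a\hat\beta|^2=\rho Q
$$
hold with errors at most $c\varepsilon B$. Substituting the first two into the third gives $Q=a^2(1+|\hat\beta|^2)=a^2B$, up to an error of the same order. Substituting back proves (a), since $a\ge1-\gamma$.

By (7) and (a), $\sqrt{m/B}\,G=-(1+o_p(1))(D+o_p(1))$. Now apply (8) to $x^2$, $\cos tx$ and $\sin tx$ to obtain (b). ∎

### 5.4 Proofs of Theorem 1 and Corollary 1

Apply Lemma 4(a) with $c\varepsilon$ in place of $\varepsilon$, for a small $c=c(\gamma)$. By Lemma 1(a), up to an error of $4c\varepsilon B$,
$$
3+4\Delta^*=3+4(aB-1)-\{(1+\rho-2s)B-1\}=(3-\rho-2s)B .
$$
This proves (a). It also proves (c), because $3-\rho-2s\ge3(1-\gamma)$.

The variable $|\xi|^2=|(X^TX)^{-1}X^Tz|^2$ is distributed as a ratio of independent $\chi^2_p$ and $\chi^2_{m-p+1}$ variables. So $V(\hat w_{un})/\sigma^2$ is within $c\varepsilon$ of $1/(1-\rho)$ with the required probability. Part (b) now follows from
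$$
\frac{3-\rho-2s}{1-\rho}=3+4\cdot\frac{\rho-s}{2(1-\rho)} .
$$

For Corollary 1, $\|\hat\Sigma\|=O_p(1)$, so Lemma 1(c) applies with probability tending to one. Let $v$ attain $\sigma^2_{\hat S}$. Then $|v|^2\le\sigma^2_{\hat S}/\phi_-$, and
$$\Delta^*\le(1+C\lambda_2)\sigma^2_{\hat S}/\sigma^2-1.$$
The first premise bounds $\sigma_{\hat S}^2/\sigma^2$, and the second implies $\sigma_{\hat S}^2\le\sigma^2_{1/N}$. In both cases the slack absorbs the term in $\lambda_2$. Apply (b) and (c) with $\rho=(N-1)/m$ and $s\le(|\hat S|-1)/m$. ∎

### 5.5 Proof of Theorem 2

*Step 1: the market.* Fix $\vartheta>0$ and $T_1>T_2>0$. For $g\sim\mathcal N(0,1)$, put $\Phi_i=P(g>T_i)$ and $\ell_i=E(g-T_i)_+$. Then
$$
E(g+T_i)_+=T_i+\ell_i,\qquad\operatorname{var}(g+T_i)_+=1-\Phi_i-T_i\ell_i-\ell_i^2 .
$$
Define
$$
b=(1+\vartheta)\frac{\Phi_2}{\ell_2},\qquad\nu=\frac{\ell_2-\ell_1}{T_2+\ell_2+b},\qquad\Theta=\sum_{i=1}^2\operatorname{var}(g+T_i)_++\nu(T_2+\ell_2+b)^2 .
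$$
As $T_1\to\infty$, $\Theta\to2+\vartheta\Phi_2$. Taking $T_2$ and then $T_1$ large, we may assume $2<\Theta<2/\rho_0$. Put
$$
B_\infty=\frac1{1-\rho_0\Theta/2}>\frac1{1-\rho_0},\qquad\omega^2=\frac{\rho_0B_\infty}2,\qquad L=\omega(T_1+\ell_1+T_2+\ell_2).
$$

Let $N=2q$, and split $w$ into blocks $w_1,w_2\in\mathbb R^q$. For $x\in\mathbb R^q$, write $\bar x$ for its mean, $x^\circ=x-\bar x\mathbf 1$, and $\|x\|_q^2=|x|^2/q$. Define $\Sigma$ by
$$
w^T\Sigma w=L^2(|w_1^\circ|^2+|w_2^\circ|^2)+\frac1q\Big\{(\mathbf 1^Tw)^2+\nu(L\mathbf 1^Tw_2+\omega b\,\mathbf 1^Tw)^2\Big\}.
$$
Its eigenvalues are $L^2$ and two positive numbers independent of $q$. So Condition 2 holds, and $\sigma^2=1/q$.

In terms of $x_i=Lq\,w_i$, the budget constraint is $\bar x_1+\bar x_2=L$, and
$$
V(w)/\sigma^2=1+\|x_1^\circ\|_q^2+\|x_2^\circ\|_q^2+\nu(\bar x_2+\omega b)^2 . \tag{9}
$$
Identify $\beta$ isometrically with $(x_1^\circ,x_2^\circ,\sqrt\nu(\bar x_2+\omega b))$. Let $\Pi$ be the projection on the set $\mathcal K$ of no-shortsales portfolios. By the KKT conditions, the projection of $(z_1,z_2,z_3)$ is characterized by the budget constraint and
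$$
x_1=(z_1+\bar x_1+\mu_0)_+,\qquad x_2=\big(z_2+\bar x_2-\nu(\bar x_2+\omega b)+\sqrt\nu z_3+\mu_0\big)_+ \tag{10}
$$
for some scalar $\mu_0$.

*Step 2: reduction to a projection.* With probability tending to one, Lemma 1(c) shows that $-(y+\lambda_2U^T\hat w/\sigma)$ is in the normal cone of $\mathcal K$ at $\hat\beta$. Since $|\lambda_2U^T\hat w/\sigma|\le\lambda_2\sqrt B/\phi$, we get $\hat\beta=\Pi(G+o(\sqrt B))$.

Put $\hat\omega^2=\rho_0B/2$, and write this relation as $\hat\beta=\Pi(\hat\omega\Gamma)$ with $\Gamma=(g_1,g_2,g_3)$. Then the empirical distributions of $g_1$ and $g_2$ converge to $\mathcal N(0,1)$ with their second moments, and $g_3\to0$, all in probability.

To see this, use in each block the basis obtained from the first $q-1$ unit vectors by the reflection that exchanges the last unit vector with $\mathbf 1/\sqrt q$. Lemma 4(b) applies to the coordinates in this basis. The reflection moves a vector $x$ with last entry zero by $O(|\bar x|)$ in $\|\cdot\|_q$, which is negligible here. Applying Lemma 4(b) to all $p$ coordinates and subtracting second moments gives $g_3\to0$.

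*Step 3: the risk.* Take $x_2=\omega(g_2+T_2)_+$ and $x_1=\omega(g_1+T_1')_+$, where $T_1'=T_1+o_p(1)$ is chosen to meet the budget. The first equation in (10) holds with $z_1=\omega g_1$ and $\mu_0=-\omega\ell_1+o_p(1)$. By the definition of $\nu$, the second holds with $z_2=\omega g_2$ and some $z_3=o_p(1)$. Since $\Pi$ is 1-Lipschitz, $\Pi(\omega\Gamma)$ is within $o_p(1)$ of this point. Hence $|\Pi(\omega\Gamma)|^2\to\omega^2\Theta$.

The function $t\mapsto\min_{\beta\in\mathcal K}(|\beta|^2/t-2\Gamma^T\beta)$ is convex on $t>0$, and its derivative is $-|\Pi(t\Gamma)|^2/t^2$. So $|\Pi(t\Gamma)|^2/t^2$ is nonincreasing. Now
$$
\frac1{t^2}+\frac{|\Pi(t\Gamma)|^2}{t^2}
$$
equals $2/\rho_0$ at $t=\hat\omega$ and tends to $2/\rho_0$ at $t=\omega$. Both terms are nonincreasing, so $\hat\omega^{-2}-\omega^{-2}\to0$. Therefore $B\to B_\infty$, whereas $V(\hat w_{un})/\sigma^2\to1/(1-\rho_0)$.

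*Step 4: the active set.* By (10), the rescaled blocks of $\hat w$ have the form $(\hat\omega g_i+t_i)_+$ for scalars $t_i$. By Step 3, their means tend to $\omega(T_i+\ell_i)$, which forces $t_i\to\omega T_i$. The fraction of zeros in block $i$ thus tends to $\Phi_i$, and
$$
\frac{N-|\hat S|}{n-N}\to\frac{\rho_0(\Phi_1+\Phi_2)}{2(1-\rho_0)} . \tag{11}
$$
Apply (9) to the portfolio that weights the active assets of block 1 equally. This gives
$$
\frac{\sigma^2_{\hat S}}{\sigma^2}-1\le\frac{L^2\Phi_1}{1-\Phi_1}+\nu\omega^2b^2+o_p(1). \tag{12}
$$
As $T_1\to\infty$, $L^2\Phi_1\to0$, and the ratio of the limit in (12) to that in (11) tends to
$$
(1-\rho_0)B_\infty\frac{(1+\vartheta)b}{T_2+\ell_2+b}.
$$
As $T_2\to\infty$, we have $\Phi_2/\ell_2\sim T_2$ and $(1-\rho_0)B_\infty\to1$. The ratio therefore tends to $(1+\vartheta)^2/(2+\vartheta)$, which is below $c_*$ for small $\vartheta$. In the same limit, the bound in (12) tends to zero and $\lim|\hat S|/n$ tends to $\rho_0$. Choosing $\vartheta$, $T_2$, $T_1$ and $\eta$ in this order completes the proof. ∎

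### 5.6 Proof of Theorem 3

Put $\bar w=\sqrt\phi\,w_{un}/\sigma$ and $\bar U=\sqrt\phi\,U$, so that $|\bar w|\le1$ and $\|\bar U\|\le1$. Then $H=\alpha_1f_1+\alpha_2f_2$, where
$$
f_1(\beta)=\|\bar w+\bar U\beta\|_1/\sqrt N,\qquad f_2(\beta)=|\bar w+\bar U\beta|^2 .
$$
Both functions are $L_0$-Lipschitz on the ball of radius $\sqrt K+1$, with $L_0=2(\sqrt K+2)$. The matrix $\Sigma^{1/2}UU^T\Sigma^{1/2}$ is an orthogonal projection of rank $N-k$. Hence
$$
p\ge\|\bar U\|_F^2\ge\phi\operatorname{tr}\Sigma^{-1}-k\ge N/\kappa. \tag{13}
$$

*Step 1: contraction.* Let $r=|\xi|$ and $r'=|\xi'|$, with $\xi'$ as in Lemma 2. On $\Omega=\Omega(K,e)$, we have $0\preceq\hat C^{-1}/K\preceq I$. By Cauchy–Schwarz, $\xi^T\hat C^{-1}\xi\ge r^4/\xi^T\hat C\xi\ge r^2/K$. Thus
$$
r'^2\le r^2-\xi^T\hat C^{-1}\xi/K\le(1-K^{-2})r^2,\qquad 1-r'/r\ge1/(2K^2).
$$

*Step 2: symmetry.* Let $O$ be a $p\times p$ orthogonal matrix. Apply Condition 3 to the orthogonal map that acts as $O$ on the range of $\Sigma^{1/2}U$ and fixes its complement. This shows that $(\xi,\xi',\hat C)$ has the same law as $(O\xi,O\xi',O\hat CO^T)$. The transformation leaves $\Omega$, $r$ and $r'$ unchanged. Averaging over $O$ shows that, given $r$, $r'$ and $\mathbf 1_\Omega$, each of $\xi$ and $\xi'$ is uniform on its sphere.

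Let $\theta$ be uniform on the unit sphere of $\mathbb R^p$. Put $M_j(r)=Ef_j(r\theta)$ and $J_j(r)=M_j(r)-M_j(0)$. By Jensen's inequality, $J_j\ge0$. Convexity of $M_j$ gives $M_j(r)-M_j(r')\ge(1-r'/r)J_j(r)$.

A 1-Lipschitz function of $\theta$ deviates from its mean by more than $t$ with probability at most $2\exp(-c_0pt^2)$, for an absolute $c_0$ (Vershynin, 2018, Theorem 5.1.4). Apply this to $f_1$ and $f_2$ at $\xi$ and $\xi'$. On $\Omega$, outside an event of probability at most $8\exp(-c_0pt^2)$, all $\alpha_1,\alpha_2\ge0$ satisfy
$$
H(\xi)-H(\xi')\ge\frac{\alpha_1J_1(r)+\alpha_2J_2(r)}{2K^2}-2\alpha L_0rt . \tag{14}
$$

*Step 3: part (a).* By (13), $J_2(r)=r^2\|\bar U\|_F^2/p\ge r^2/\kappa$. Take $t=\sqrt e/(16L_0K^2\kappa)$. Since $\alpha_2\ge\alpha/2$ and $r^2\ge e$, the right side of (14) is at least $\alpha e/(8K^2\kappa)$. For $\alpha\le ce$ with $c$ small, Lemma 2 gives
$$
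\frac{V(\hat w_{un})-V(\hat w)}{\sigma^2}\ge\frac{\alpha e}{8K\kappa}-2K^2L_0^2\alpha^2\ge c\alpha e .
$$
The probability bound follows from $p\ge N/\kappa$.

*Step 4: part (b).* Let $\bar u_i^T$ be the rows of $\bar U$. Symmetry of $\theta$ gives
$$
J_1(r)=N^{-1/2}\sum_iE\big(r|\bar u_i^T\theta|-|\bar w_i|\big)_+ .
$$
By (13) and $|\bar u_i|\le1$, at least $N/(2\kappa)$ indices have $|\bar u_i|^2\ge1/(2\kappa)$. At most $N/(4\kappa)$ indices have $\bar w_i^2>4\kappa/N$. Therefore, for $r^2\ge e$,
$$
J_1(r)\ge\frac1{4\kappa}E\Big(\sqrt{\tfrac{e}{2\kappa}}\,\sqrt p\,|\theta_1|-2\sqrt\kappa\Big)_+ .
$$
Since $\sqrt p\,\theta_1$ converges in law to $\mathcal N(0,1)$, both $J_1(r)$ and $J_2(r)$ exceed some $j_0(e,\kappa)>0$ once $N\ge N_0(e,\kappa)$. Take $t=j_0/(8L_0K^{5/2})$ in (14). Its right side is then at least $\alpha j_0/(4K^2)$, and Lemma 2 concludes as before. For $N<N_0$ the probability bound is trivial when $c$ is small. ∎

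### 5.7 Proof of Lemma 3

(a) The eigenvalues of $\hat C=X^TX/m$ lie in $[c,C]$ with probability at least $1-C\exp(-cn)$. Given $X$, we have $\xi\sim\mathcal N(0,\hat C^{-1}/m)$. Chi-square tail bounds finish the proof.

(b) Let $Z_0$ be the $n\times N$ matrix with rows $z_t^T$, and let
$$\Gamma_v=\operatorname{diag}(v)(I-\mathbf 1\mathbf 1^T/n)\operatorname{diag}(v).$$
Then $W=Z_0^T\Gamma_vZ_0/m$, which gives Condition 3. Define $z$ and $X$ from $Z_0$ as in Section 5.3. Then $\hat C=X^T\Gamma_vX/m$ and $\xi=-(X^T\Gamma_vX)^{-1}X^T\Gamma_vz$. Each bound below holds with probability tending to one.

Choose $\rho_1\in(\rho_0,1)$ and $v_->0$ with $P(v_t\ge v_-)>\rho_1$. By the ergodic theorem and interlacing, $\Gamma_v$ has at least $\rho_1n$ eigenvalues that are at least $v_-^2$. Since $X$ is independent of $\Gamma_v$, the smallest singular value bound for normal matrices gives $\hat C\succeq cI$.

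Next, $\xi^T\hat C\xi\le z^T\Gamma_vz/m\le|\operatorname{diag}(v)z|^2/m\le2$, again by the ergodic theorem. Hence $|\xi|^2\le C$.

Finally, given $X$ and $v$, the vector $\xi$ is centered normal. By the Gauss–Markov theorem its covariance is at least $(X^TX)^{-1}\succeq I/(5n)$. Hence $|\xi|^2\ge\rho_0/6$. These bounds imply $\Omega(K,\rho_0/6)$ for large $K$. ∎

### 5.8 Proof of Corollary 2

(a) Under Condition 2, $\sigma^2\ge\phi/N$, so $\alpha_1\le N\lambda_1/\phi\le\alpha_2$. Condition 4 holds with $\kappa=2\phi_+/\phi_-$. Apply Theorem 3(a) and Lemma 3(a), with $e$ of order $N/n$.

(b) The grid has $O(\log^2n)$ points. By Lemma 4(a) and a union bound, the criterion equals $(1+o_p(1))V(\hat w)$ uniformly over the grid. It therefore suffices to find, for each benchmark, one grid point that beats it by a fixed factor. For the gmvp, use (a) with $\lambda_1=0$ and a small fixed $\lambda_2$.

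For $w_e=\mathbf 1/N$, take $\lambda_1=0$ and a large fixed $\lambda_2$. With $P_0=I-\mathbf 1\mathbf 1^T/N$,
$$
\hat w-w_e=-(P_0\hat\Sigma P_0+\lambda_2I)^{-1}P_0\hat\Sigma w_e .
$$
On the event $\|\hat\Sigma\|\le C$, this gives
$$
V(\hat w)-\sigma^2_{1/N}\le-\frac2{\lambda_2}w_e^T\Sigma P_0\hat\Sigma w_e+\frac C{\lambda_2^2N}.
$$
By Chebyshev's inequality, the bilinear form equals $|P_0\Sigma w_e|^2+o_p(1/N)$.

Put $d=w_e-w_{un}$. Then $\sigma^2_{1/N}-\sigma^2=d^T\Sigma d=d^TP_0\Sigma w_e$. Cauchy–Schwarz gives $|P_0\Sigma w_e|^2\ge\phi(\sigma^2_{1/N}-\sigma^2)\ge\eta\phi_-^2/N$. Since $\sigma_{1/N}^2\le\phi_+/N$, a large $\lambda_2$ gives the claim. ∎

### 5.9 Proof of Theorem 4

By scaling, assume $\phi_-<1<\phi_+$. The demeaned returns are equivalent to $m$ i.i.d. $\mathcal N(0,\Sigma)$ vectors $r_t$. Complete $e_0=\mathbf 1/\sqrt N$ to an orthogonal matrix $[e_0,O]$. For $\theta\in\mathbb R^p$, define $\Sigma_\theta$ by
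$$
O^Tr_t=x_t\sim\mathcal N(0,I),\qquad e_0^Tr_t=-\theta^Tx_t+z_t,
$$
where $z_t\sim\mathcal N(0,1)$ is independent of $x_t$. The portfolio $(e_0+Ob)/\sqrt N$ has risk $\sigma^2(1+|b-\theta|^2)$, with $\sigma^2=1/N$. The sample gmvp corresponds to the least squares estimate $b=\hat\theta$.

The eigenvalues of $\Sigma_\theta$ lie between $(1+|\theta|)^{-2}$ and $(1+|\theta|)^2$. Give $\theta$ the prior $\mathcal N(0,\eta I/p)$, with $\eta$ so small that Condition 2 holds with prior probability tending to one. Let $X$ have rows $x_t^T$. The posterior is normal, with covariance $\Xi=(X^TX+pI/\eta)^{-1}$ and mean $\hat\theta-(p/\eta)\Xi\hat\theta$. With probability tending to one, $|\hat\theta|\le C$ and the eigenvalues of $\Xi$ lie in $[c/n,C/n]$.

Let $\tilde w$ correspond to $b=\hat\theta+d$. If $d=0$ there is no gain. Otherwise, with $T=d^T(\theta-\hat\theta)/|d|$,
$$
\frac{V(\hat w_{un})-V(\tilde w)}{\sigma^2}=2|d|T-|d|^2\le(T_+)^2 .
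$$
Given the data, on the event above, $T$ is normal with mean at most $CN/n$ and standard deviation between $c/\sqrt n$ and $C/\sqrt n$. If $N^2/n$ is bounded, $P(T>0)$ stays away from one. If $N^2/n\to\infty$, then $P(T\ge2CN/n)\to0$. The infimum over $\Sigma$ is at most the prior average plus $o(1)$, which proves both claims. ∎
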